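\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\mad}{\operatorname{mad}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\sh}{\mathsf{h}}

\begin{document}

\title{The Convergence Threshold of Independent Better-Response Dynamics on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Convergence Threshold on Every Network}
\institute{}
\maketitle

\begin{abstract}
In independent better-response dynamics, each player of a potential game revises her strategy with some probability at every step. We determine, for \emph{every} network, how large these probabilities can be if all games on the network are to converge quickly. For integer potentials with given bounds on the interaction along each edge, the answer is a weighted subgraph density $\rho$. On a fixed network, the worst convergence time over all games and better-response rules is at most linear in the range of the potential if $\rho<1$, at most quadratic if $\rho=1$, and exponential if $\rho>1$. With a common probability $p$ and a common bound $K$, the threshold is exactly $2/(K\mad(G))$, where $\mad(G)$ is the maximum average degree.

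For \emph{best} responses with random tie-breaking and bounded edge payoffs, we obtain the same threshold up to a constant factor: every network of degeneracy $d$ carries a game that needs $e^{\Omega(d)}$ steps whenever $C/d\le p\le 1/2$. Finally, for every $0<\alpha<1$, the symmetric coordination game with $p=\Delta^{-\alpha}$ needs superpolynomial time on some networks of maximum degree $\Delta$. These results answer two questions of Penna and Viennot.
\end{abstract}

\section{Introduction}

In a \emph{potential game} \cite{MS}, a player who improves her payoff lowers a global function, the potential, by the same amount. Players who improve one at a time must therefore reach a pure Nash equilibrium. In a network, however, nobody is there to hand out turns. The simplest substitute is to let every player toss a coin at each step and revise her strategy with some probability. Two neighbors may then \emph{collide}, that is, move in the same step, and a collision can raise the potential. Small probabilities make collisions rare but waste most steps. How lazy do the players have to be?

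Penna and Viennot \cite{PV} showed that probabilities inversely proportional to the (weighted) maximum degree $\Delta$ are small enough when a two-player potential game is played on each edge. They also showed that $p=\Delta^{-\alpha}$ with $\alpha<1/3$ is too large for the coordination game on complete bipartite graphs. They asked whether there are analogous results for general potential games, and whether $1/\Delta$ is the true threshold.

Behind both questions lies a more basic one: \emph{given a network, which probabilities are safe for all the games played on it?} A lower bound for one family of graphs cannot answer this. One has to make collisions sustain the dynamics on an arbitrary graph, which may be very irregular or locally a tree.

\subsection{Our Contribution}

Consider a finite game with an integer potential. Let $K_{uv}$ bound how much a move of $v$ can alter the gain from a move of $u$, and let $p_u\in(0,1)$ be the probability that $u$ is active. We define the \emph{load} as
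\begin{equation}\label{eq:load}
\rho:=\max_{\emptyset\ne S\subseteq V}\ \frac{\sum_{uv\in E(S)}K_{uv}\,p_up_v}{\sum_{u\in S}p_u}\enspace,
\end{equation}
where $E(S)$ is the set of edges inside $S$.

Our main result is that $\rho=1$ is the \emph{exact} threshold, for every network, all bounds $K_{uv}$ and all probabilities $p_u$. Fix these data, and let $M$ be the range of the potential. If $\rho<1$, every potential game converges in expected time $O(M)$ under every better-response rule, and if $\rho=1$ in expected time $O(M^2)$ (Theorem~\ref{th:upper}). If $\rho>1$, there are games made of two-player games on the edges, with $O(M)$ strategies per player, in which a suitable local better-response rule needs $e^{\Omega(M)}$ steps (Theorem~\ref{th:lower}). This answers the question on general potential games. It also shows that the relevant parameter is the maximum \emph{average} degree, which can be far below $\Delta$ (Corollary~\ref{cor:threshold}).

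We then show that \emph{best} responses gain at most a constant factor. Every network of degeneracy $d$ carries a game with edge potentials in $\{0,\dots,12\}$ in which best-response dynamics, with ties broken uniformly at random, need $e^{\Omega(d)}$ steps for all $C/d\le p\le1/2$ (Theorem~\ref{th:best}). Here $C$ is an absolute constant. On the complete graph, a constant expected number of active players per step thus suffices to make the time exponential in the number of players.

In that game the number of strategies of a player is exponential in her degree. At the price of a logarithmic factor in $p$, one symmetric game with $O(1/p)$ strategies is slow on all networks of minimum degree $d$, however ties are broken (Theorem~\ref{th:clock}). The same argument shows that the symmetric coordination game is slow on some networks at $p=\Delta^{-\alpha}$, for every $0<\alpha<1$ (Theorem~\ref{th:coord}). This answers the question on $1/\Delta$.

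\subsection{Related Work}

The closest work is \cite{PV}. Our upper bound is a short extension of its computation of the expected change in potential, so the main work lies in the lower bounds. Section~\ref{sec:few} also borrows from \cite{PV} the idea of keeping the dynamics near a periodic orbit by concentration. The orbit we use resembles the synfire chains of neuroscience \cite{Abeles}.

Coucheney et al.\ \cite{CDGT} identify schedules of simultaneous moves under which best responses eventually converge. Polynomial bounds for concurrent protocols are known for certain congestion games \cite{FKS,ABFH} and for symmetric $2\times2$ games on graphs \cite{HS}. Potential games with a graph structure are studied in \cite{AFPPP,BT}. Sequential improvements can take exponential time when the potential has exponential range \cite{SY}. Our lower bounds have a different cause, since in our games every sequential run stops within $M$ moves.

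The amount of admissible parallelism has also been studied for coordinate descent on convex functions. There, Bradley et al.\ \cite{BKBG} give a spectral sufficient condition, and Cheung, Cole and Tao \cite{CCT} prove asymptotically tight bounds using a family of functions and adversarial delays. For majority automata, synchronous updates lead to period at most two \cite{GO}, while designed block-sequential schedules can simulate space-bounded computation \cite{GMST}. In our first three lower bounds, neither the schedule nor the network can be designed.

\section{Model (Potential Games on Weighted Networks)}

The players are the nodes of a graph $G=(V,E)$ with $n$ nodes and $m$ edges. Each has finitely many strategies, and a \emph{configuration} $c$ lists one strategy per player. We write $\mad(G)=\max_S2|E(S)|/|S|$. The \emph{degeneracy} $d$ of $G$ is the largest minimum degree of a subgraph. It satisfies $d\le\mad(G)\le2d$.

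\paragraph{Potential Games.}
A game has potential $P$ if the payoff gained by any unilateral change of strategy equals the decrease of $P$. As in \cite{PV}, potentials take integer values. The \emph{range} is $M=\max P-\min P$. A player is \emph{unstable} if she has a \emph{better response}, that is, a strategy that strictly improves her payoff. A configuration without unstable players is an \emph{equilibrium}.

\paragraph{Weighted Networks.}
A weighted network $(G,K)$ has a positive integer $K_{uv}$ on each edge, and $K_{uv}=0$ on non-edges. We put $W_u=\sum_vK_{uv}$. A potential game \emph{lives on} $(G,K)$ if
\begin{equation}\label{eq:inter}
\left|P(c)-P(c^{u})-P(c^{v})+P(c^{uv})\right|\le K_{uv}
\end{equation}
for all $u\ne v$, all $c$, and all changes of strategy by $u$ and by $v$. Here $c^u$, $c^v$ and $c^{uv}$ result from applying the first change, the second, and both. Every potential game lives on some weighted network.

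\paragraph{Local Interaction Potential Games \cite{AFPPP}.}
These are the games with $P(c)=\sum_{uv\in E}P_{uv}(c_u,c_v)$. One may think of both endpoints of $uv$ as paying the cost $P_{uv}$. If $P_{uv}$ has values in $\{0,\dots,k\}$, then \eqref{eq:inter} holds with $K_{uv}=2k$. In the \emph{symmetric coordination game} the strategies are black and white, and $P_{uv}$ is $1$ if the two colors differ and $0$ otherwise.

\paragraph{Independent Dynamics.}
A \emph{response rule} selects, possibly at random, a better response for each unstable player. It is \emph{local} if the selection for $u$ depends only on the current strategies of $u$ and her neighbors. It is a \emph{best-response} rule if it always selects a strategy of maximum payoff.

\begin{definition}
At each step every player $u$ is active with probability $p_u\in(0,1)$, independently of everything else. All active unstable players switch simultaneously to their selected responses, and the other players do not move. The convergence time $T$ is the first time at which the configuration is an equilibrium.
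\end{definition}

When all $p_u$ are equal we denote them by $p$.

\section{Fast Convergence up to the Threshold}

\begin{theorem}\label{th:upper}
Consider any potential game of range $M$ living on $(G,K)$, with any response rule and any starting configuration.
\begin{enumerate}
\item If $\rho<1$, then $E[T]\le M/\bigl((1-\rho)\min_up_u\bigr)$.
\item If $\rho=1$, then $E[T]\le M^2/\sigma$, where $\sigma=\min_up_u\prod_{v\ne u}(1-p_v)$.
\end{enumerate}
\end{theorem}

For example, the symmetric coordination game with $p=1/7$ converges in expected time $O(n)$ on every planar graph, whatever its degrees. The theorem rests on the following inequality.

\begin{lemma}\label{le:step}
If the players of a set $A$ simultaneously switch to better responses, the potential increases by at most $-|A|+\sum_{uv\in E(A)}K_{uv}$.
\end{lemma}

\begin{proof}
Apply the switches one after the other. Performed first, the switch of $u$ would lower $P$ by at least $1$. By \eqref{eq:inter}, each earlier switch of a player $v$ alters its effect by at most $K_{uv}$.
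\qed\end{proof}

\begin{proof}[of Theorem~\ref{th:upper}]
Let $X^t=\max P-P(c^t)\in[0,M]$, where $c^t$ is the configuration at time $t$. Condition on the history up to a time $t<T$, and let $U\neq\emptyset$ be the set of unstable players. By Lemma~\ref{le:step},
\[
E[X^{t+1}-X^t]\ \ge\ \sum_{u\in U}p_u-\sum_{uv\in E(U)}K_{uv}p_up_v\ \ge\ (1-\rho)\sum_{u\in U}p_u\enspace.
\]
Summing over time gives $M\ge(1-\rho)\min_up_u\cdot E[\min(T,t)]$ for every $t$, which proves the first claim.

If $\rho=1$, the expected increment is still nonnegative. With probability at least $\sigma$ exactly one player moves, and then $X$ changes by at least $1$. Hence
\[
E[(X^{t+1})^2-(X^t)^2]=2X^tE[X^{t+1}-X^t]+E[(X^{t+1}-X^t)^2]\ge\sigma\enspace,
\]
and we sum over time as before.
\qed\end{proof}

\paragraph{Fully Local Probabilities.}
The players need not know $\rho$. Suppose that $p_uW_u\le q$ for all $u$. Since $2p_up_v\le p_u^2+p_v^2$, the numerator in \eqref{eq:load} is at most $\frac12\sum_{u\in S}p_u^2W_u$, and so $\rho\le q/2$. Thus any $q<2$ is safe in every potential game. By Corollary~\ref{cor:threshold} below, applied to regular graphs, the constant $2$ cannot be increased.

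\section{An Exponential Lower Bound Above the Threshold}

\begin{theorem}\label{th:lower}
Fix a weighted network $(G,K)$ and probabilities with $\rho>1$. There is $\gamma>0$ such that, for every large integer $\Lambda$, there are a local interaction potential game living on $(G,K)$, a deterministic local response rule, and a starting configuration with
\[
\Pr[T\le e^{\gamma\Lambda}]\le e^{-\gamma\Lambda}\enspace.
\]
The game has range $M=\Theta(\Lambda)$ and $O(\Lambda)$ strategies per player. All constants depend only on the weighted network and the probabilities.
\end{theorem}

With a common weight $K$ and a common probability $p$ we have $\rho=Kp\mad(G)/2$, which gives the following.

\begin{corollary}\label{cor:threshold}
Fix a graph $G$ with at least one edge, a common edge weight $K$, and $p\in(0,1)$. The worst expected convergence time, over all potential games of range at most $M$ living on this network, all response rules and all starting configurations, is polynomial in $M$ if and only if
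\[
p\le\frac{2}{K\mad(G)}\enspace.
\]
\end{corollary}

\paragraph{Proof Idea.}
Lemma~\ref{le:step} is tight when every move gains exactly $1$ and every collision adds exactly $K_{uv}$. We build a game in which this can go on almost without interruption. Each player has a \emph{battery}, which pays for her moves and stores the potential created by collisions. On each edge the endpoints perform a bisection: both aim at the same point, which they reach together only if they collide.

Fix a set $S$ attaining the maximum in \eqref{eq:load}. The potential created on its edges must be shared so that everybody in $S$ has a surplus. This is possible by the classical duality between density and orientations \cite{Hakimi,Charikar} (see Appendix~\ref{app}).

\begin{lemma}\label{le:share}
There are $\theta_{uv},\theta_{vu}\ge0$ with $\theta_{uv}+\theta_{vu}=1$ for all $uv\in E(S)$, such that every $u\in S$ satisfies $\sum_{v:\,uv\in E(S)}\theta_{uv}K_{uv}p_up_v=\rho\,p_u$.
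\end{lemma}

\paragraph{The Game on One Edge.}
Consider an edge of $E(S)$, name its endpoints $u$ and $v$, and write $K=K_{uv}$ and $\theta=\theta_{uv}$. Let $N,r$ be large integers and $D=\{i/2^r:0<i<2^r\}$. Player $u$ holds a point $a\in D$ and a counter $j\in\{0,\dots,N\}$. Player $v$ holds a point $b\in D$. The potential of the edge is
\[
Q=K\ \text{ if }a\le b\enspace,\qquad Q=0\ \text{ if }a>b\enspace.
\]
For $a<a'$, the difference $Q(a,b)-Q(a',b)$ is $0$ or $K$ for every $b$. Hence $Q$ satisfies \eqref{eq:inter}.

We prescribe the following moves. If $j\ge1$, both endpoints compute the \emph{target} given in the table. If the target lies in $D$, each active endpoint moves her point to it. Otherwise the edge \emph{stalls} and the points stay. In both cases an active $u$ increments $j$ modulo $N+1$. The last three columns give the new value of $Q$ according to who moves to the target.
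\begin{center}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|c|c|ccc}
case & target & $Q$ & only $u$ & only $v$ & both\\\hline
$a>b$ & $(a+b)/2$ & $0$ & $0$ & $0$ & $K$\\
$a\le b$ and $j\le\theta N$ & $(b+1)/2$ & $K$ & $0$ & $K$ & $K$\\
$a\le b$ and $j>\theta N$ & $a/2$ & $K$ & $K$ & $0$ & $K$
\end{tabular}
\end{center}
If $j=0$, each active endpoint moves her point to $1/2$. If both points are already at $1/2$, an active $u$ sets $j=1$.

Under these moves, $(a,b,j)$ is a finite Markov chain driven by the activations. The \emph{income} of an active endpoint in a step is the decrease of $Q$ that her move would cause if made alone. An inactive endpoint has income $0$.

\begin{lemma}\label{le:income}
For every $\eps>0$ there are $N$ and $r$ such that the following holds for all large $B$ and every initial state of the edge. The expected income of $u$ over $B$ steps is at least $(\theta Kp_up_v-\eps)B$, and that of $v$ is at least $((1-\theta)Kp_up_v-\eps)B$.
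\end{lemma}

\begin{proof}
A \emph{cycle} starts whenever $j$ goes from $0$ to $1$. From any state this happens in finite expected time. Cycles start with $a=b=1/2$, so they are independent and identically distributed. Their expected length is between $N/p_u$ and $(N+2)/p_u+1/p_v$.

By the table, in every step with $j\ge1$ the two incomes add up to
\begin{equation}\label{eq:income}
Q_{\rm before}-Q_{\rm after}+K\cdot\mathbf 1[\text{both are active and the edge does not stall}]\enspace.
\end{equation}
All income goes to $u$ in the part of the cycle with $1\le j\le\theta N$, and to $v$ in the part with $j>\theta N$. Each activation of $u$ coincides with one of $v$ with probability $p_v$. The expected numbers of such coincidences in the two parts are thus at least $\theta Np_v-1$ and $(1-\theta)Np_v$.

Denominators at most double in a step, so there is no stall in the first $r-1$ steps of a cycle. The time spent with $j\ge1$ does not depend on $r$. Given $N$, we can therefore choose $r$ so that a cycle contains a stall with probability at most $1/N$. The two parts contain at most $N$ coincidences, so on average at most one is lost to stalls.

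Summing \eqref{eq:income} over a part, the $Q$ terms telescope to at least $-K$. While $j=0$, each endpoint changes her point at most once and loses at most $K$. So the expected incomes per cycle are at least $K(\theta Np_v-4)$ and $K((1-\theta)Np_v-4)$. For large $N$, the claim follows from the renewal-reward theorem and the finiteness of the state space.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{th:lower}]
Players outside $S$ have a single strategy. A strategy of $u\in S$ consists of her points and counters on the edges of $E(S)$, together with a battery level $\ell_u\in\{0,\dots,\Lambda\}$. The potential is
\[
P=\sum_{u\in S}\ell_u+\sum_{e\in E(S)}Q_e\enspace.
\]
By Lemma~\ref{le:share}, every $u\in S$ lies on an edge of $E(S)$. Adding $\ell_u$ to the potential of that edge does not affect \eqref{eq:inter}. So this is a local interaction potential game living on $(G,K)$.

The response rule is as follows. Player $u$ makes the prescribed moves on all her edges, computes her total income $I$, and replaces $\ell_u$ by $\min(\Lambda,\ell_u+I-1)$. Made alone, this lowers $P$ by at least $1$, so it is a better response. If the new level would be negative, an unstable $u$ plays her first best response instead. Let $W=\max_uW_u$. As $|I|\le W$, a player with $\ell_u>W$ is unstable and follows the prescribed moves. We start with all batteries at $\Lambda$.

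Let the edge chains run forever, and let $X_u(t)$ be the income of $u$ in the first $t$ steps minus her number of activations. It changes by at most $W+1$ per step. Up to the first time at which some level is at most $W$, the dynamics follow these chains, are not at an equilibrium before that time, and satisfy
\[
\ell_u(t)=\Lambda+X_u(t)-\max_{s\le t}X_u(s)\enspace.
\]
Since $\rho p_u>p_u$, Lemmas~\ref{le:share} and~\ref{le:income} give edge parameters and a $B$, all independent of $\Lambda$, such that every $X_u$ increases by at least $1$ in expectation over any $B$ consecutive steps, whatever the past. Azuma's inequality for blocks of $B$ steps then gives constants $C_1,\gamma_1>0$ with
\[
\Pr[X_u(t)\le X_u(s)]\le C_1e^{-\gamma_1(t-s)}\qquad\text{for all }s<t\enspace.
\]
For a level to fall to $W$ or below at time $t$, we need $X_u(t)-X_u(s)\le W-\Lambda$ for some $s$, which forces $t-s\ge(\Lambda-W)/(W+1)$. A union bound over $u$, $s$ and $t$ yields $\Pr[T\le t_0]\le t_0e^{-\Omega(\Lambda)}$ for every $t_0\geq 1$.
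\qed\end{proof}

\section{Best Responses on Every Network}

Theorem~\ref{th:lower} cannot hold as stated for best responses, which would empty a battery in one move. In fact, by \eqref{eq:inter}, a best response of $u$ to one configuration is within $W_u$ of optimal against any other. Once everybody has been active, the potential therefore stays within $\sum_uW_u$ of its minimum. Slow convergence must now come from the size of the network.

\begin{theorem}\label{th:best}
There are absolute constants $C,\gamma>0$ such that the following holds for every graph $G$ of degeneracy $d\geq1$. Consider local interaction potential games on $G$ with edge potentials in $\{0,\dots,12\}$.
\begin{enumerate}
\item If $p\le1/(48d)$, then $E[T]\le24m/p$ for every such game, every response rule and every starting configuration.
\item There are such a game and a starting configuration for which, whenever $C/d\le p\le1/2$ and players select a best response uniformly at random,
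\[
\Pr[T\le e^{\gamma d}]\le e^{-\gamma d}\enspace.
\]
\end{enumerate}
\end{theorem}

The first part follows from Theorem~\ref{th:upper}, because $K=24$, $\rho\le24pd$ and $M\le12m$. For the second part we may assume $d\ge2C\ge300$. We work in an induced subgraph $H$ of minimum degree $d$, and give all other players a single strategy. Neighbors and degrees $d_u$ refer to $H$.

\paragraph{Proof Idea.}
The battery of a player now consists of many \emph{cells}. In a cell she permits one of two neighbors to raise a flag at no cost. A collision can lead to both flags being up, and the cell then gets stuck in a state of higher potential. A move can release only three cells, but it can cause collisions in all the others. When $pd$ is large, cells get stuck faster than they are released.

\paragraph{The Game.}
Each player $u$ splits her neighbors into triples, leaving at most two aside. For each triple $\{v_1,v_2,v_3\}$ she \emph{owns} three cells, indexed by the ordered pairs $(v_1,v_2)$, $(v_2,v_3)$ and $(v_3,v_1)$. In her cell $(v,w)$, the \emph{first holder} $v$ chooses a flag $x\in\{0,1\}$, the \emph{second holder} $w$ chooses a flag $z\in\{0,1\}$, and $u$ chooses a symbol $y$. The state $(x,y,z)$ contributes the following costs.
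\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{l|cccc}
symbol $y$ & $\sa$ & $\sbb$ & $\sh$ & $\star$\\\hline
cost on edge $uv$ & $3x$ & $0$ & $2-x$ & $0$\\
cost on edge $uw$ & $0$ & $3z$ & $2-z$ & $z$
\end{tabular}
\end{center}
A strategy lists all flags and symbols of a player, subject to one constraint: \emph{exactly three of the cells she owns carry a star}. Each edge receives at most four terms, so its potential lies in $\{0,\dots,12\}$.

A cell is \emph{raised} if $x=z=1$, and \emph{charged} if its state is $(1,\sh,1)$. Let $Y_u$ be the number of charged cells owned by $u$. Initially all flags are $1$ and all unstarred cells are charged, so $Y_u\ge d-5$.

\begin{lemma}\label{le:cells}
The following hold in every configuration.
\begin{enumerate}
\item A moving player sets each of her flags to a uniformly random optimal value. Under $\sh$ only $1$ is optimal. Under $\star$ only $0$ is optimal for $z$. Under $\sa$ and $\sbb$ the value $0$ is optimal. Moreover, $z=1$ is optimal under $\sa$, and $x=1$ is optimal under $\sbb$.
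\item A moving owner writes $\sh$ or $\star$ in every raised cell. A charged cell stays charged until its owner stars it.
\item Suppose $Y_u\ge3$. If $u$ moves, each of her cells that is not raised receives a uniformly random symbol of cost $0$ from $\{\sa,\sbb\}$. If one of her starred cells has $z=0$, then $u$ is unstable.
\item If $Y_u\ge3$ for some $u$, the configuration is not an equilibrium.
\end{enumerate}
\end{lemma}

\begin{proof}
A cell involves three distinct players. So the part of the potential that a player controls has one term for each of her flags and symbols, and only the number of stars couples her choices. This gives the first claim.

In a raised cell, $\star$ costs $1$, $\sh$ costs $2$, and $\sa$ and $\sbb$ cost $3$. Together with the first claim, this gives the second.

In any other cell, $\sa$ or $\sbb$ costs $0$, while $\sh$ costs at least $3$. A star thus saves $1$ in a raised cell and saves nothing elsewhere. If $u$ owns at least three raised cells, every best response puts all three stars on raised cells. This gives the third claim.

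For the last claim take a starred cell of $u$. If $z=0$, then $u$ is unstable. If $z=1$, the second holder is unstable.
\qed\end{proof}

Let $\tau=\lceil1/p\rceil$, so that $1\le\tau p\le3/2$. We divide time into \emph{blocks} of $14\tau$ steps. A player is \emph{alive} at the start of a block if she has had $Y_u\ge12$ at the start of this block and of all earlier ones. Otherwise she is \emph{dead}. In the next two lemmas, probabilities are conditional on the history before the block.

Split the block into seven stages of $2\tau$ steps. For a cell $(v,w)$ owned by $u$, assign to these stages the \emph{movers}
\[
\{u\},\quad\{v\},\quad\{w\},\quad\{u\},\quad\{u,v\},\quad\{w\},\quad\{u\}\enspace.
\]
The cell is \emph{on schedule} if the movers of each stage are active together in one step of its second half, and $u,v,w$ have no other activations in the block. The cell \emph{succeeds} if it is on schedule and some move of $u$ in the block leaves it charged or starred.

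\begin{lemma}\label{le:success}
If $u$, $v$ and $w$ are alive, the cell succeeds with probability at least $\gamma_1p$, where $\gamma_1=4^{-71}$.
\end{lemma}

\begin{proof}
Since $1-p\ge4^{-p}$ for $p\le1/2$, the cell is on schedule with probability
\[
\tau^7p^8(1-p)^{42\tau-8}\ge4^{-63}p\enspace.
\]
Condition on any such activations of $u,v,w$. This does not affect the other activations or the tie-breaking coins. Each of the three players is active at most four times and loses at most three charged cells per move. So she owns at least three charged cells at each of her activations.

An active player moves only if she is unstable, which we arrange as follows. At the start of a stage, the three starred cells of a mover have three distinct second holders, none of whom is the mover herself. One of them is therefore outside $\{u,v,w\}$. This holder is active in the first half of the stage with probability $1-(1-p)^\tau\ge1/2$. Afterwards that starred cell has $z=0$ until its owner moves. By Lemma~\ref{le:cells}, the mover is then unstable when her turn comes. In the fifth stage this happens for both movers with probability at least $1/4$, since the two holders coincide or are activated independently.

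If the cell is raised in the first stage, the move of $u$ leaves it charged or starred. Otherwise $u$ writes some $y\in\{\sa,\sbb\}$. By Lemma~\ref{le:cells}, stages two to six can then produce
\[
(x,y,z)\to(0,y,z)\to(0,y,0)\to(0,\sbb,0)\to(1,\sa,0)\to(1,\sa,1)\enspace,
\]
and each mover makes the required choice with probability at least $1/2$. In the last stage the cell is raised, so $u$ writes $\sh$ or $\star$. Each of the eight moves costs a factor of at most $4$ in probability.
\qed\end{proof}

Call $u$ \emph{supported} if at least $2d_u/5$ of her neighbors are alive. Let $Y_u'$ be the value of $Y_u$ at the end of the block.

\begin{lemma}\label{le:drift}
There is an absolute constant $\eta>0$ such that, if $C$ is large enough, every alive and supported player $u$ satisfies
\[
E[e^{-\eta Y_u'}]\le e^{-\eta Y_u}+2e^{-\eta d/100}\enspace.
\]
\end{lemma}

\begin{proof}
Let $R$ be the number of activations of $u$ in the block. It is binomial with mean at most $21$. Put $\gamma_2=\gamma_1^2/2000$, and fix $\eta$ so small that
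\[
E[e^{3\eta R}]\le\exp\bigl(21(e^{3\eta}-1)\bigr)\le1+\gamma_2/2\enspace.
\]
We always have $Y_u'\ge Y_u-3R$, which proves the claim if $Y_u>d/100$.

Suppose that $Y_u\le d/100$. If $g$ triples of $u$ contain at least two alive players, then $2d_u/5-2\le d_u/3+2g$, so $g\ge d/30-1$. Each such triple gives a cell with two alive holders. At least $d/30-1-d/100\ge d/50$ of these cells are not charged. Call them the \emph{candidates}, let $s$ be their number, and put $\mu=sp\ge C/50$.

Let $Z$ be the number of candidates that succeed. A cell that is charged at the start, or succeeds, is charged at the end unless one of the moves of $u$ in the block stars it. Hence
\[
Y_u'\ge Y_u+Z-3R\enspace.
\]
Lemma~\ref{le:success} gives $E[Z]\ge\gamma_1\mu$. Each success requires a step in which $u$ and the first holder are both active, and the candidates have distinct first holders. So $Z$ is at most a variable which, given $R$, is binomial with parameters $Rs$ and $p$. Therefore $E[Z^2]\le\mu E[R]+\mu^2E[R^2]\le500\mu^2$. The Paley--Zygmund inequality yields $\Pr[Z\ge\gamma_1\mu/2]\ge\gamma_2$.

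Choose $C$ so large that $e^{-\eta\gamma_1\mu/2}\le1/2$. Then
\[
E[e^{-\eta(Z-3R)}]\le E[e^{3\eta R}]-E[1-e^{-\eta Z}]\le1+\gamma_2/2-\gamma_2/2=1\enspace,
\]
and so $E[e^{-\eta Y_u'}]\le e^{-\eta Y_u}$.
\qed\end{proof}

We cannot take a union bound over the players, because $H$ may be arbitrarily large compared with $d$. We count edges instead.

\begin{proof}[of Theorem~\ref{th:best}, second part]
Consider the first $k$ blocks. Say that $u$ \emph{fails} if she is alive and supported at the start of one of them and dead at its end. Stop the process $e^{-\eta Y_u}$ at the first block boundary at which $u$ is dead or unsupported. By Lemma~\ref{le:drift}, its expectation after $k$ blocks is at most $(2k+1)e^{-\eta d/100}$. Support is never regained, so if $u$ fails, the stopped value is at least $e^{-12\eta}$. Thus $u$ fails with probability at most
\[
f=(2k+1)e^{12\eta-\eta d/100}\enspace.
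\]

Suppose that an equilibrium is reached within $k$ blocks. By Lemma~\ref{le:cells}, all players of $H$ are dead at the end. If $u$ does not fail, more than $3d_u/5$ of her neighbors died in strictly earlier blocks than she did. Each of the $m_H$ edges of $H$ is counted in this way at most once. So the degrees of the players who do not fail sum to at most $5m_H/3$, and the degrees of those who fail sum to at least $m_H/3$.

The latter sum has expectation at most $2m_Hf$. By Markov's inequality, $\Pr[T\le14\tau k]\le6f$. Take $\gamma=\eta/300$ and $k=\lceil e^{\gamma d}\rceil$. Since $d\ge2C$, we have $6f\le e^{-\gamma d}$ when $C$ is large.
\qed\end{proof}

\section{Games With Few Strategies}\label{sec:few}

The previous game has large strategy sets and relies on ties. Neither is needed if $p$ is larger by roughly a logarithmic factor. Let $p\le1/2$ and $L=\lceil4/p\rceil$. In the \emph{clock game}, two players each choose an element of $\mathbb Z_L$. Both receive $-2$ if their choices are equal, $1$ if they differ by $\pm1$, and $0$ otherwise.

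\begin{theorem}\label{th:clock}
Let $p\le1/2$, and let the clock game be played on every edge of an $n$-node graph of minimum degree $d$. There is a starting configuration such that, for every best-response rule and every $t\ge0$,
\[
\Pr[T\le t]\le2(t+1)\,nL\,e^{-pd/1000}\enspace.
\]
\end{theorem}

The time is thus superpolynomial as soon as $pd/\log n\to\infty$. On a graph of degeneracy $d$, one plays the game on a subgraph of minimum degree $d$. If we are free to choose the network, two strategies suffice.

\begin{theorem}\label{th:coord}
For all $\Delta\ge6$ and $p\le1/2$ there are a graph of maximum degree $\Delta$ with $n=O(\Delta/p)$ nodes and a starting configuration of the symmetric coordination game such that, for every $t\ge0$,
\[
\Pr[T\le t]\le4(t+1)\,n\,e^{-p\Delta/6000}\enspace.
\]
In particular, if $p=\Delta^{-\alpha}$ with $0<\alpha<1$ fixed and $\Delta\to\infty$, then $n=O(\Delta^2)$ and $T\ge e^{\Omega(\Delta^{1-\alpha})}$ with high probability.
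\end{theorem}

\paragraph{Proof Idea.}
Every mover stamps herself with the current time. The players who have just moved make their own stamp unattractive and the next one attractive, so the clock keeps advancing.

Step $t$ leads from time $t-1$ to time $t$. Extend the random activations to all steps $t\le0$, and let $\lambda_u(t)\in\mathbb Z_L$ be the last step up to $t$ in which $u$ is active, taken modulo $L$. For fixed $t$ these variables are independent, and $\Pr[\lambda_u(t)=i]=\pi_{t-i}$, where
\[
\pi_k=\frac{p(1-p)^k}{1-(1-p)^L}\qquad(0\le k<L)
\]
and indices are taken modulo $L$. The largest value is $\pi_0\ge p$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{le:mean}
Let $D_k=\pi_{k-1}-2\pi_k+\pi_{k+1}$. Then $D_{-1}\ge0.95\,\pi_0$, and $D_k\le0.25\,\pi_0$ for every other $k\in\mathbb Z_L$.
\end{lemma}

We also use the following case of Bernstein's inequality. If $X$ is a sum of independent indicators with $E[X]\le\nu$, then
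\begin{equation}\label{eq:bern}
\Pr\bigl[\,|X-E[X]|>\nu/20\,\bigr]\le2e^{-\nu/1000}\enspace.
\end{equation}

\begin{proof}[of Theorem~\ref{th:clock}]
In the \emph{ideal} configuration at time $t$, each $u$ plays $\lambda_u(t)$. Fix a player $u$ of degree $d_u$, put $\nu=d_u\pi_0\ge pd$, and let $n_i$ count her neighbors playing $i$. Her payoff for strategy $i$ is $n_{i-1}-2n_i+n_{i+1}$, which has mean $d_uD_{t-i}$. Call time $t$ \emph{good} if, for every player, all counts are within $\nu/20$ of their means. By \eqref{eq:bern}, this fails with probability at most $2nLe^{-pd/1000}$.

At a good time, Lemma~\ref{le:mean} shows that strategy $t+1$ pays at least $0.75\nu$ and every other strategy at most $0.45\nu$. So $t+1$ is the unique best response of every player, and the dynamics take the ideal configuration at time $t$ to the one at time $t+1$. Moreover $n_t>0$, so some player is unstable.

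Started from the ideal configuration at time $0$, the dynamics therefore avoid equilibria as long as all times are good. A union bound proves the claim for this random start. The start is independent of the later activations, so by averaging the claim holds for some fixed start.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{th:coord}]
Let $s=2\lfloor\Delta/6\rfloor\ge\Delta/6$, $\nu=s\pi_0$ and $\kappa=\lceil\nu/2\rceil\le s$. We may assume $\nu>4$, since otherwise the bound is trivial. Then $0.45\nu<\kappa<0.75\nu$.

For each $i\in\mathbb Z_L$, \emph{layer} $i$ consists of two sets $A_i$ and $B_i$ of $s$ nodes each, joined by a complete bipartite graph. Join $A_i$ to $A_{i+1}$, and $B_i$ to $B_{i+1}$, by $s/2$-regular bipartite graphs. For each $A_i$ add a white clique of $s+2$ nodes, $\kappa$ of which are adjacent to all of $A_i$. Do the same for each $B_i$ with a black clique. The nodes of these cliques never change color. All degrees are at most $3s\le\Delta$, and a separate monochromatic star makes the maximum degree exactly $\Delta$.

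Call a node of $A_i$ \emph{excited} if it is black, and a node of $B_i$ excited if it is white. For a node of layer $i$, let $e_1$ count its excited neighbors in layers $i\pm1$, and $e_2$ those in layer $i$. Among its neighbors, the color that would make it excited leads the other color by
\[
(2e_1-s)+(s-2e_2)-\kappa=2(e_1-e_2)-\kappa\enspace.
\]

In the ideal configuration at time $t$, a node $u$ of layer $i$ is excited if and only if $\lambda_u(t)=i$. Then $e_1$ and $e_2$ have means at most $\nu$, and $2(e_1-e_2)$ has mean $sD_{t-i}$. By \eqref{eq:bern}, all these counts are within $\nu/20$ of their means, except with probability $4ne^{-\nu/1000}$. In that case $2(e_1-e_2)$ is at least $0.75\nu$ in layer $t+1$ and at most $0.45\nu$ elsewhere.

Hence the active nodes of layer $t+1$ end the step excited, and those of the other layers end it unexcited. This is the ideal configuration at time $t+1$. Moreover, layer $t$ contains excited nodes at time $t$, and they are unstable. We conclude as in the previous proof, using $\nu\ge p\Delta/6$.
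\qed\end{proof}

\section{Conclusion}

On every network, the one-step potential argument is the best possible guarantee for arbitrary better responses: as soon as it fails, some game and some local rule take exponential time. For best responses in games with bounded edge payoffs it is tight up to a constant factor, with a lower bound exponential in the degeneracy. In both cases it is the densest part of the network that decides how lazy the players must be.

Three questions remain. What is the exact constant for best responses? Can the bound of Theorem~\ref{th:best} be made exponential in $n$ on all connected $d$-regular networks? Finally, what is the threshold of a given network for games with only two strategies?

\appendix
\section{Postponed Proofs}\label{app}

\begin{proof}[of Lemma~\ref{le:share}]
Give each edge $uv\in E(S)$ a supply $K_{uv}p_up_v$, to be split between its endpoints. Give each $u\in S$ a capacity $\rho p_u$. By \eqref{eq:load}, the supply of any set of edges is at most the capacity of the set of their endpoints. By the max-flow min-cut theorem, all supplies can be delivered within the capacities. Since $S$ attains the maximum, total supply equals total capacity, so every capacity is met exactly. Let $\theta_{uv}$ be the fraction of the supply of $uv$ that goes to $u$.
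\qed\end{proof}

\begin{proof}[of Lemma~\ref{le:mean}]
Write $q=1-p$, so that $\pi_k=\pi_0q^k$ for $0\le k<L$. For $1\le k\le L-2$ we have $D_k=\pi_0q^{k-1}p^2\le\pi_0/4$. Next, $D_0=\pi_0(q^{L-1}-2+q)<0$. Finally,
\[
D_{-1}=\pi_0(q^{L-2}-2q^{L-1}+1)\ge\pi_0(1-q^{L-1})\ge0.95\,\pi_0\enspace,
\]
because $q^{L-1}\le e^{-p(L-1)}\le e^{-3.5}$.
\qed\end{proof}

\end{document}
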